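# Rewinding Is Optimal: Lower Bounds for Stochastic Gradient Descent Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewind-to-Delete (R2D) removes $m$ of $n$ samples from a model trained by $T$ steps of stochastic gradient descent (SGD). It repeats the last $K$ steps on the retained data and adds Gaussian noise. Mu and Klabjan bounded this noise by a multiple of $T-K$ for smooth convex losses, and by a geometrically decaying function of $K$ for strongly convex losses. We prove matching lower bounds for every unlearning algorithm. They hold even if the algorithm stores the whole training run and each of its $K$ queries returns all derivatives of all $n$ losses. Once a factor $1/\delta$ is removed from its analysis, R2D is optimal up to a constant factor, provided the step size is of order $1/L$ and the effective number of samples drawn before the checkpoint lies between about $n/m$ and $(n/m)^2$. Outside this range we give algorithms that beat the R2D bound. In particular, momentum and Newton steps cannot accelerate the unlearning of strongly convex SGD in this range.

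## 1. Introduction

A certified unlearning algorithm must output a model whose distribution is close to that of a model retrained without the deleted data. In the black-box setting, the learner is ordinary SGD followed by one Gaussian perturbation. The size of that perturbation is the price of unlearning with less computation than retraining.

Mu and Klabjan (2025) analyze two algorithms in this setting. Descent-to-Delete (D2D), due to Neel et al. (2021), continues from the last iterate. R2D restarts from an earlier checkpoint. Both are very restricted: they keep one checkpoint, use minibatch gradients, and take the same steps as the learner. One might expect large gains from lifting these restrictions. If the learner returned the exact minimizer of a loss with condition number $\kappa$, momentum would reduce the cost of unlearning from about $\kappa$ to about $\sqrt\kappa$ iterations per digit of accuracy.

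We show that for multi-pass SGD there is no such gain in the worst case. Minibatch noise moves the iterate to a new location at every step, and a smooth convex loss can respond with a new secret gradient direction at each location. We construct a loss on which retraining collects more than $K$ such directions and then, because it holds them, drifts with a secret sign. A query reveals the directions at only one location. The deleted samples prevent the original run from seeing any.

Our contributions are the following (see Table 1).

- We prove a noise lower bound for all $K$-query unlearning algorithms on convex and strongly convex losses. It has the exact factors $T-K$ and $(1-\eta\mu)^K$, and it covers budgets $K=(1-o(1))T$.
- We show that R2D attains this bound, including its dependence on $\varepsilon$ and $\delta$.
- We show that neither end of the range of optimality can be dropped.

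**Table 1.** Noise in units of $\sqrt{\log(1/\delta)}/\varepsilon$ in the ranges of Corollary 4.5, with $\gamma=1-\eta\mu$.

| Result | Algorithm | Convex | Strongly convex |
|---|---|---|---|
| Mu and Klabjan (2025) | R2D | $O\big(\frac{\eta Gm(T-K)}{n\delta}\big)$ | $O\big(\frac{Gm\gamma^K}{n\mu\delta}\big)$ |
| Proposition 4.4 | R2D | $O\big(\frac{\eta Gm(T-K)}{n}\big)$ | $O\big(\frac{Gm\gamma^K}{n\mu}\big)$ |
| Theorem 4.3 | Any with $K$ queries | $\Omega\big(\frac{\eta Gm(T-K)}{n}\big)$ | $\Omega\big(\frac{Gm\gamma^K}{n\mu}\big)$ |

## 2. Related Work

**Certified unlearning.** R2D was introduced for full-batch training by Mu and Klabjan (2024). The closest lower bounds are those of Van Waerebeke et al. (2025). They study the time to reach a given excess risk on strongly convex losses, for algorithms that start at the exact minimizer and use stochastic gradients of the retained data only. Gradients of the deleted data circumvent that bound (Van Waerebeke et al., 2026). Doikov and Koloskova (2026) obtain fast second-order unlearning, also for exact minimizers. Other lower bounds concern statistical utility (Regehr et al., 2026) or unlearning without the retained data (Radić et al., 2026). We allow all the data, the training history and higher derivatives, and our target is the output of SGD itself. We know of no published tight lower bound for this problem.

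**Stability and oracle complexity.** The R2D analysis is a stability argument in the style of Hardt et al. (2016). Tightness of that argument would not rule out better algorithms, so we use tools from oracle complexity: maxima of affine functions (Nemirovski and Yudin, 1983), local smoothing (Guzmán and Nemirovski, 2015), and random hidden directions (Woodworth and Srebro, 2016). Bassily et al. (2020) use nonsmoothness to make gradient methods take a fresh direction at every step. Our losses are smooth, and sampling noise produces this effect.

## 3. Algorithm

Let $\mathcal D$ contain $n$ samples, let $Z\subset\mathcal D$ contain $m\ge1$ of them, and put $\mathcal D'=\mathcal D\setminus Z$. The learner $A_\sigma$ starts at a fixed point $\theta_0$ of a compact convex set $\mathcal C\subset\mathbb R^d$. For $0\le t<T$, it draws a batch $\mathcal B_t$ of $b$ samples uniformly with replacement and sets
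$$\theta_{t+1}=\Pi_{\mathcal C}\Big(\theta_t-\frac\eta b\sum_{z\in\mathcal B_t}\nabla\ell(z;\theta_t)\Big).$$
It releases $\theta_T+\mathcal N(0,\sigma^2I)$. R2D takes $K$ such steps on $\mathcal D'$ from $\theta_{T-K}$ and adds the same amount of noise.

**Definition 3.1.** Random variables $X,Y$ are $(\varepsilon,\delta)$-indistinguishable if $\mathbb P[X\in\mathcal S]\le e^\varepsilon\mathbb P[Y\in\mathcal S]+\delta$ for every measurable $\mathcal S$, and likewise with $X,Y$ exchanged. An unlearning algorithm is *certified at noise $\sigma$* if its output is $(\varepsilon,\delta)$-indistinguishable from $A_\sigma(\mathcal D')$.

This is the definition used by Mu and Klabjan (2025). We compare R2D with the following class.

**Definition 3.2.** A *query* at $\theta\in\mathbb R^d$ returns, for every sample, the value of its loss and all derivatives that exist at $\theta$. A *$K$-query algorithm* receives the indices of $Z$, all training iterates and batch indices, the released model, and the answers to queries at all training iterates. Its only other access to the losses is through $K$ adaptive queries. Its randomness, memory and computation are unrestricted.

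With $K$ iterations, R2D, D2D, noisy finetuning, and full-batch accelerated or Newton methods all belong to this class.

## 4. Analyses

**Assumption 4.1.** Every $\ell(z;\cdot)$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, where $\mu=0$ means convex. Its gradient has norm at most $G$ on $\mathcal C$. The step size satisfies $\eta\le1/L$.

Let $\sigma^*(K)$ be the infimum of the $\sigma>0$ such that, in every dimension, some $K$-query algorithm is certified at noise $\sigma$ on all instances satisfying Assumption 4.1. For $0\le K<T$, define
$$\gamma=1-\eta\mu,\qquad W=\sum_{j=0}^{T-K-1}\gamma^j,\qquad \Sigma=\frac{2\eta Gm}{n}\gamma^KW,\qquad r=2\lceil\log_2(T^2/\delta)\rceil.$$
Thus $W$ is the effective number of steps that influence the checkpoint.

Theorem A.14 of Mu and Klabjan (2025), applied with the contraction factor $\gamma$, bounds the expected distance between rewinding and retraining by $\Sigma$. (We use this appendix form; their Theorem 4.5 prints $\mu$ in place of $1-\gamma$.) Markov's inequality then gives them noise of order $\Sigma\sqrt{\log(1/\delta)}/(\varepsilon\delta)$.

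Throughout, $C$ is a sufficiently large absolute constant, and asymptotic notation hides only absolute constants. We take $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/C$.

**Assumption 4.2.** We have $n-m\ge2r$ and
$$W\ge Cr\max\Big\{\frac n{mb},\frac1{\eta L}\Big\}.$$
If $\mu=0$, then $b(T-K)^2\ge T$. If $\mu>0$, then $\eta\mu(T-K)\ge1$.

We now outline the construction. The sampling noise acts on a block $w$ of only $r$ coordinates. This is enough for the values of $w$ at any two steps after a short initial period to be well separated. We attach a secret random vector, called a *key*, to each point of a grid in this block. The loss has two main components.

The first component adds the keys near the current $w$ to a second block $y$. It does so only after a scalar $p$ has grown large. Retained samples increase $p$ and deleted samples decrease it, so the original run collects no keys.

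The second component pushes a scalar $x$ with a secret sign, but only when $y$ contains keys from more than $K$ separated locations. Retraining meets this condition in its last steps. With high probability, none of $K$ queries does.

### 4.1 A Lower Bound for All Unlearning Algorithms

**Theorem 4.3.** Under Assumptions 4.1 and 4.2,
$$\sigma^*(K)=\Omega\left(\eta G\gamma^K\min\left\{\sqrt{\eta L}\,\frac{mW}{n},\ (\eta L)^2\sqrt{\frac{W}{br^3}}\right\}\frac{\sqrt{\log(1/\delta)}}{\varepsilon}\right).$$

*Proof.* See Appendices A.3–A.6.

In the hard instance, the sample losses differ only by linear terms and the projection is never active. The dimension is $(br/(\eta L))^{O(r)}$. The proof uses only that the answer to a query is determined by the losses near the queried point.

### 4.2 R2D: Rewinding Attains the Bound

The matching upper bound needs one routine change to the analysis of Mu and Klabjan. We keep their coupling and replace Markov's inequality by a Chernoff bound.

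**Proposition 4.4.** Under Assumption 4.1, if $mbW/n\ge3\log(2/\delta)$, then R2D is certified at noise $2\Sigma\sqrt{2\log(2.5/\delta)}/\varepsilon$.

**Corollary 4.5.** Let $\eta=1/L$.

1. Suppose $\mu=0$ and $bT\le(n/m)^2/r^3$. Whenever $T-K\ge Cr\max\{1,n/(mb)\}$,
$$\sigma^*(K)=\Theta\Big(\frac{\eta Gm(T-K)}{n}\cdot\frac{\sqrt{\log(1/\delta)}}{\varepsilon}\Big).$$
2. Suppose $\kappa=L/\mu$ satisfies $2Cr\max\{1,n/(mb)\}\le\kappa\le(n/m)^2/(br^3)$. Whenever $K\le T-\kappa$,
$$\sigma^*(K)=\Theta(\sigma_0\gamma^K),\qquad \sigma_0=\frac{Gm\sqrt{\log(1/\delta)}}{n\mu\varepsilon}.$$

In both cases R2D attains the bound.

*Proof.* See Appendix A.7.

For a single deletion and $b\le n$, part 1 covers runs of up to $n/r^3$ epochs and every budget that saves at least $Cr$ epochs. In part 2, the least budget that certifies a noise level $\sigma\le\sigma_0$ is
$$\min\Big\{T,\ \frac{\log(\sigma_0/\sigma)}{\log(1/\gamma)}\Big\}\pm O(\kappa).$$
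Even the leading constant in the iteration count of R2D is therefore optimal. In this range, descending can improve on rewinding by at most a constant factor in worst-case noise.

### 4.3 Outside the Range of Optimality

**Proposition 4.6.** Suppose Assumption 4.1 holds.

1. If $\mu=0$ and $K\ge T/2$, then $\sigma^*(K)=O\big(\eta G\sqrt{T-K}\,\log(1/\delta)/\varepsilon\big)$.
2. Let $\mu>0$ and $J_0=\lfloor n/(2mb)\rfloor\ge1$. If $T-K\ge J_0\lceil\log_2(2/\delta)\rceil$, then $\sigma^*(K)=O\big(G\gamma^{K+J_0}\sqrt{\log(1/\delta)}/(\mu\varepsilon)\big)$.

*Proof.* See Appendix A.7.

Both algorithms use only $K$ minibatch gradients. The first beats the R2D bound once $T-K\gg(n/m)^2\log(1/\delta)$. For bounded $b$ and $\eta=1/L$, it shows that the second term in Theorem 4.3 is also tight up to logarithms. The second beats the R2D bound once $bW\ll n/(m\log(n/m))$. In that case the original run contains long stretches without a deleted sample, and the algorithm can rewind to the end of one.

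## 5. Conclusion

Over a wide multi-pass range, one checkpoint and $K$ minibatch steps are as effective as the whole training history and $K$ full-batch queries of any order. Only the factor $1/\delta$ in the existing R2D guarantee can be improved by more than a constant. Further gains require additional structure in the loss, a different learner, or a different notion of unlearning.

## A. Proofs

### A.1 Overview

Appendix A.3 defines the hard instance. Appendix A.4 shows that retraining reveals its secret sign, and Appendix A.5 limits what an unlearning algorithm sees. Appendix A.6 combines these facts, and Appendix A.7 proves the upper bounds.

We replace $\ell(z;\theta)$ by $\ell(z;\eta G\theta)/(\eta G^2)$ throughout. This sets $\eta=G=1$, replaces $L,\mu$ by $\eta L,\eta\mu$, and divides $\sigma$ by $\eta G$. We write $\alpha=m/n$ and $\beta=L/4\le1/4$.

### A.2 Helper lemmas

**Lemma A.1.** If $X,Y$ have a coupling with $\mathbb P[\|X-Y\|>\Delta]\le\delta/2$, then independent Gaussian noise with $\sigma=\Delta\sqrt{2\log(2.5/\delta)}/\varepsilon$ makes them $(\varepsilon,\delta)$-indistinguishable.

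This is the Gaussian mechanism (Dwork and Roth, 2014), applied conditionally on $(X,Y)$. Next we recall the standard properties of the Moreau envelope.

**Lemma A.2.** Let $f$ be convex and finite, and let $F(\theta)=\min_{\theta'}\{f(\theta')+\frac\beta2\|\theta'-\theta\|^2\}$. The minimizer $\hat\theta$, called the proximal point, is 1-Lipschitz in $\theta$. It is the unique point with $\beta(\theta-\hat\theta)\in\partial f(\hat\theta)$. The envelope $F$ is convex and $\beta$-smooth, with $\nabla F(\theta)=\beta(\theta-\hat\theta)$.

In particular, suppose $f=\max\{f^0,f'\}$ with $f^0,f'$ convex and finite, and $f'<f^0$ at the proximal point of $\theta$ for $f^0$. Then the envelopes of $f$ and $f^0$ agree near $\theta$.

**Lemma A.3** (Erdős, 1945)**.** Give independent uniform signs to $n_0$ real numbers of absolute value at least 1. For an integer $k\ge1$, their sum lies in a given open interval of length $2k$ with probability at most $k2^{-n_0}\binom{n_0}{\lfloor n_0/2\rfloor}\le k/\sqrt{n_0}$.

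### A.3 The hard instance

**Parameters.** Set
$$M=\lfloor W/4\rfloor,\quad N=K+M,\quad J=64r,\quad \lambda=\frac\beta J,\quad \rho=\frac{\lambda}{1024\sqrt b},\quad g=\frac\alpha{16},$$
$$H=\min\Big\{\frac{g^2M}8,\frac{\lambda\rho^2}2\Big\},\quad a=\frac{\sqrt{\beta H}}2,\quad \tau=\frac{a\gamma^K}4,\quad \nu=\frac{\tau}{5M},\quad h=\frac{\tau}{20\sqrt M}.$$
These definitions and Assumption 4.2 give
$$M\ge\frac{16J}\beta,\quad \alpha bM\ge32r,\quad 4M\le T-K,\quad \mu M\le\frac14,\quad a^2b\le2^{-20}.\tag{1}$$
Hence $\mu\le\lambda$, $\gamma^M\ge3/4$ and $W\le5M$. If $\mu>0$, then $W\ge(1-1/e)/\mu$, so $K\gamma^K\le1/\mu\le8M$. If $\mu=0$, then $N\le T\le bW^2$. In both cases,
$$\gamma^KN\le25bM^2.\tag{2}$$

**Cells and keys.** Let $\mathbb B\subset\mathbb R^r$ be the closed ball of radius $1/(16\lambda)$ about the origin. The *cell* of $c\in\mathbb B$ is
$$Q(c)=\{j\in\rho\mathbb Z^r:\|j-c\|_\infty<\rho\}.$$
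Let $\Lambda$ be the union of all cells, and put $D=\lceil8\log(2T|\Lambda|/\delta)\rceil$. The model is $\theta=(w,p,y,x,u)$, where $w\in\mathbb R^r$, $p,x,u\in\mathbb R$, and $y=(y_j)_{j\in\Lambda}$ with $y_j\in\mathbb R^D$. We write $y_Q=(y_j)_{j\in Q}$ and take $\theta_0=0$.

The secrets are a sign $s\in\{\pm1\}$ and independent uniform unit vectors $v_j\in\mathbb R^D$, the keys. Define a vector $k(c)$ in the space of $y$ by
$$k(c)_j=v_j\prod_{i=1}^r\cos\frac{\pi(c_i-j_i)}{2\rho}\quad\text{for }j\in Q(c),$$
with all other blocks zero. In one dimension, the cosine weights trace a curve of nonnegative unit vectors at speed $\pi/(2\rho)$. The inner product of two points on this curve lies in $[0,1]$ and is at least $1-2(c_i-c_i')^2/\rho^2$. Multiplying over $i$ gives
$$\|k(c)\|=1,\qquad \langle k(c),k(c')\rangle\ge1-2\|c-c'\|^2/\rho^2.\tag{3}$$

Call two points *far* if their $\ell_\infty$ distance is at least $8\rho$. A cell cannot meet the cells of two far points. Neither can an open $\ell_\infty$ ball of radius $3\rho$. Let $\mathcal T$ be the finite collection of families formed by the cells of $N$ pairwise far points of $\mathbb B$. It is nonempty by Lemma A.5 below, whose proof does not involve $\mathcal T$.

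**The first component.** Let $E_c(w)=\lambda\langle c,w\rangle-\frac\lambda2\|c\|^2$ and $E=\max_{c\in\mathbb B}E_c$. Define
$$f_1^0=E(w)+\max\Big\{a\max_{c\in\mathbb B}\|y_{Q(c)}\|,\ g\Big(\frac{gM}2-p\Big)\Big\},$$
$$f_1=\max\Big\{f_1^0,\ \max_{c\in\mathbb B}\big[E_c(w)+H-a\langle k(c),y\rangle\big]\Big\}.$$

**The second component.** Let
$$P(y)=\max_{\mathcal Q\in\mathcal T}\sum_{Q\in\mathcal Q}\max\{\|y_Q\|,\tau\},\qquad S(y)=\max_{\mathcal Q\in\mathcal T}\sum_{Q\in\mathcal Q}\Big(\sum_{j\in Q}\langle v_j,y_j\rangle^2\Big)^{1/2}.$$
If $\mu=0$, put $\Gamma(u)=\frac18\big(\frac{T-2M}4+\frac M8-u\big)$. If $\mu>0$, put $\Gamma=0$. Define
$$f_2^0=\max\{\nu P(y)+h|x|,\ \Gamma(u)\},\qquad f_2=\max\Big\{f_2^0,\ \nu S(y)+\frac{\tau^2}{20}-shx\Big\}.$$
In the convex case, $\Gamma$ keeps this component from erasing the keys before the last $2M$ steps.

Let $F_i$ and $F_i^0$ be the envelopes of these convex functions. The functions $F_1^0$ and $F_2^0$ involve no secrets, and $F_1$ does not involve $s$.

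**Loss and data.** Set
$$\ell(z;\theta)=\frac\mu2\|\theta\|^2+F_1(\theta)+F_2(\theta)-\langle z,\theta\rangle.$$
Each retained sample has $z^p=g$ and $z^u=1/8$. Each of the $2r$ vectors $\pm e_i/16$ serves as $z^w$ for $\lfloor(n-m)/(2r)\rfloor$ retained samples. Each deleted sample has $z^p=-1/4$. All unspecified coordinates are zero, so $\|z\|\le1/4$.

The loss is $\mu$-strongly convex and $(\mu+2\beta)$-smooth, with $\mu+2\beta\le L$. The function $f_1$ is $\frac18$-Lipschitz, because $\lambda\|c\|$, $a$ and $g$ are at most $1/16$. So is $f_2$, because (1) and (2) give $\nu^2N+h^2\le1/64$.

Let $\bar z_t$ be the batch mean. The unprojected update is
$$\theta(t+1)=\gamma\theta(t)-\nabla F_1(\theta(t))-\nabla F_2(\theta(t))+\bar z_t.\tag{4}$$
It stays in the ball of radius $\frac12\sum_{j<T}\gamma^j$, which we take as $\mathcal C$. On this ball $\mu\|\theta\|\le1/2$, so $\|\nabla\ell\|\le1$. Thus Assumption 4.1 holds, and (4) is the learner's update.

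### A.4 The retraining trajectory

**Lemma A.4.** Suppose $c=\beta w/(\beta+\lambda)\in\mathbb B$, every $y_j$ is a nonnegative multiple of $v_j$, $y_{Q(c)}=0$, and $\|y_Q\|\le a$ for every cell $Q$. Then for some $\chi\in[0,1]$,
$$\nabla_{(w,p,y)}F_1=\big(\lambda c,\ -(1-\chi)g,\ -\chi ak(c)\big).$$
If $p\ge gM/2$, then $\chi=1$. If $p\le gM/8$, then $\chi=0$ and $F_1=F_1^0$ near $\theta$.

*Proof.* Consider the candidate proximal point
$$\big(c,\ p+(1-\chi)g/\beta,\ y+\chi ak(c)/\beta\big).$$
We evaluate the terms of $f_1$ there and subtract $E(c)$.

- The term with the cell norms is at most $a(a+a/\beta)\le H/2$.
- The term involving $p$ equals $A_1(\chi)=g(gM/2-p)-(1-\chi)g^2/\beta$.
- By (3), the secret term indexed by $c'$ is at most
$$H-\frac{\chi H}4-\Big(\frac\lambda2-\frac H{2\rho^2}\Big)\|c-c'\|^2\le H-\frac{\chi H}4=:A_2(\chi),$$
with equality at $c'=c$.

Choose $\chi=0$ if $A_1(0)\ge A_2(0)$, and $\chi=1$ if $A_1(1)\le A_2(1)$. Otherwise choose $\chi$ with $A_1(\chi)=A_2(\chi)$. In each case the claimed vector is a convex combination of gradients of active terms. It also equals $\beta$ times the difference between $(w,p,y)$ and the candidate point, so Lemma A.2 applies.

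If $p\ge gM/2$, then $A_1(1)\le0$. If $p\le gM/8$, then $A_1(0)\ge g^2M/4>H$, so every secret term is strictly inactive. ∎

Define
$$q=\gamma-\frac{\lambda\beta}{\beta+\lambda},\qquad w(0)=0,\qquad w(t+1)=qw(t)+\bar z_t^w,\qquad c(t)=\frac{\beta w(t)}{\beta+\lambda}.$$
Since $\|\bar z_t^w\|\le1/16$, we have $c(t)\in\mathbb B$ for batches from either dataset.

**Lemma A.5.** For batches from $\mathcal D'$, the points $c(J),\dots,c(T)$ are pairwise far with probability at least $1-\delta$.

*Proof.* Fix $J\le t<t'\le T$, and consider the $bJ$ samples in steps $t-J,\dots,t-1$. We have $\lambda/2\le1-q\le2\lambda$, so $q^J\ge1/2$. A sample with $z^w=\pm e_i/16$ contributes to coordinate $i$ of $c(t)-c(t')$ with magnitude at least
$$\frac12(1-q^{t'-t})\,q^J\frac1{16b}\ge\frac\lambda{128b}=\frac{8\rho}{\sqrt b}.$$

Each sample selects a given coordinate with probability at least $1/(2r)$. A fixed set of $r/2$ coordinates therefore receives at least $16br$ samples in expectation. By a Chernoff bound, it receives fewer than $8br$ with probability at most $e^{-2br}$. A union bound over these sets shows that, except with probability $e^{-r}$, at least $r/2$ coordinates each receive at least $16b$ samples.

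Condition on everything except the signs of these $bJ$ samples. The coordinates of $c(t)-c(t')$ are then independent. By Lemma A.3, each of the $r/2$ coordinates just identified lies in $(-8\rho,8\rho)$ with probability at most $\lceil\sqrt b\rceil/\sqrt{16b}\le1/2$. So the pair fails to be far with probability at most $e^{-r}+2^{-r/2}\le2\delta/T^2$. There are at most $T^2/2$ pairs. ∎

**Lemma A.6.** On the event of Lemma A.5, the retraining trajectory satisfies
$$s\,x(T)\ge\Delta:=\frac{3hM}4=\frac3{640}\gamma^K\sqrt{\beta HM}.$$

*Proof.* Write $Q_i=Q(c(i))$. Hats denote proximal points for $f_2$.

*Step 1: the effect of $F_2$.* The function $F_2$ is invariant under orthogonal maps of block $j$ that send $v_j$ to $\pm v_j$. If $y_j\in\mathbb Rv_j$, then $\nabla_{y_j}F_2$ therefore lies on that line. Along the line, $F_2$ is even, convex and $\beta$-smooth. Hence
$$\nabla_{y_j}F_2=\omega_jy_j\quad\text{for some }\omega_j\in[0,\beta].\tag{5}$$
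A cell $Q$ meets at most one member of each family in $\mathcal T$, so $f_2$ is $\nu$-Lipschitz in $y_Q$. It is also $h$-Lipschitz in $x$. Consequently,
$$\|\nabla_{y_Q}F_2\|\le\nu,\qquad|\partial_xF_2|\le h.\tag{6}$$

*Step 2: the keys are collected.* We claim that at each time $t$:

- the $w$ block equals $w(t)$;
- every $y_j(t)$ is a nonnegative multiple of $v_j$;
- $y(t)$ is supported on $\bigcup_{J\le i<t}Q_i$ and has norm at most $a$ on each of these cells.

Given the claim at time $t$, separation shows that Lemma A.4 applies, with some weight $\chi_t$. By (4),
$$p(t+1)=\gamma p(t)+(2-\chi_t)g.$$
For $t\le J$, this gives $p(t)\le2gJ\le gM/8$, so $\chi_t=0$. For $t\ge M$, it gives $p(t)\ge3gM/4$, so $\chi_t=1$. By (4) and (5), step $t$ multiplies each block of $y$ by a number in $[0,1]$ and adds $\chi_tak(c(t))$. The claim follows by induction.

*Step 3: $F_2$ acts for a limited effective time.* Let $I$ be the set of steps at which $\nabla_{(y,x)}F_2\ne0$. We show that
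$$\sum_{i\in I,\ i<t}\gamma^{t-1-i}\le8M\quad\text{for }t\le T,\qquad \Gamma(\hat u(t))\le0\quad\text{for }t\ge T-M.\tag{7}$$
For $\mu>0$, this follows from $1/\mu\le8M$ and $\Gamma=0$.

Let $\mu=0$. Suppose $t\le T-2M$, $x(t)=0$ and $u(t)=t/4$. At the point $(y(t),0,u(t)+1/(8\beta))$ we have $\Gamma\ge M/128$. By (1) and (2), the other terms of $f_2$ are at most
$$\nu Na+\tau^2/20\le3a^2bM<M/128.$$
So this is the proximal point, and $\nabla F_2=-e_u/8$. By induction, $I$ contains no step $t\le T-2M$, and $u(T-2M)=(T-2M)/4$. Since $\partial_uF_2\le0$ everywhere, $u$ then grows by at least $1/8$ per step, and $\hat u\ge u$. This proves (7).

*Step 4: the secret term is active in the last $M$ steps.* Let $T-M\le t<T$. Each $i$ with $t-N\le i<t$ satisfies $i\ge M$, so $\chi_i=1$. By (6) and (7),
$$\|\hat y(t)_{Q_i}\|\ge a\gamma^N-8M\nu-\nu/\beta\ge3\tau-9M\nu\ge\tau.$$
By (5), each block of $\hat y(t)$ is a multiple of the corresponding block of $y(t)$.

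In any family from $\mathcal T$, each cell meets at most one $Q_i$ with $i\ge J$, and different cells meet different ones. The $N$ largest norms $\|\hat y(t)_{Q_i}\|$ are all at least $\tau$. So $P(\hat y(t))$ is at most their sum, which is at most $S(\hat y(t))$.

Also, (6) and (7) give $|\hat x(t)|\le9Mh$. At the proximal point, the secret term of $f_2$ therefore exceeds $\nu P+h|x|$ by at least
$$\tau^2/20-18Mh^2=\tau^2/200>0.$$
It exceeds $\Gamma$ as well, by (7). Hence $\partial_xF_2=-sh$, and
$$sx(t+1)=\gamma sx(t)+h.\tag{8}$$

*Step 5: $sx(t)\ge0$ at all times.* By symmetry take $s=1$, and suppose $x\ge0$. If $\hat x\ge0$, then $\partial_xF_2=\beta(x-\hat x)\le\beta x$. If $\hat x<0$, then $f_2$ is nonincreasing in $x$ near $\hat x$, so $\partial_xF_2\le0$. Either way, the next value is at least $(\gamma-\beta)x\ge0$.

Iterating (8) from time $T-M$ now gives $sx(T)\ge h\sum_{j<M}\gamma^j\ge3hM/4$. ∎

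### A.5 The information available to the unlearning algorithm

For a point $\theta$, let $\hat w^0$ be the $w$ block of its proximal point for $f_1^0$. Define
$$\Lambda(\theta)=\{j\in\Lambda:\|j-\Pi_{\mathbb B}\hat w^0\|_\infty<3\rho\}.$$
This set does not depend on the secrets.

**Lemma A.7.** The restriction of $F_1$ to the ball of radius $\rho/2$ about $\theta$ is determined by the keys indexed by $\Lambda(\theta)$.

*Proof.* The map $c\mapsto E_c(w)$ is $\lambda$-strongly concave and is maximized over $\mathbb B$ at $\Pi_{\mathbb B}w$. Also $|\langle k(c),y\rangle|\le\|y_{Q(c)}\|$. So at every point,
$$E_c(w)+H-a\langle k(c),y\rangle\le f_1^0+H-\frac\lambda2\|c-\Pi_{\mathbb B}w\|^2.\tag{9}$$
In particular, $f_1^0\le f_1\le f_1^0+H$. The two proximal objectives are $\beta$-strongly convex, so their minimizers are within $\sqrt{2H/\beta}\le\rho/2$ of each other.

For $\|\theta'-\theta\|\le\rho/2$, the minimum defining $F_1(\theta')$ can therefore be restricted to $\|w-\hat w^0\|\le\rho$, whatever the keys are. In that region, (9) allows us to discard every term with $\|c-\Pi_{\mathbb B}\hat w^0\|>2\rho$. The remaining terms involve only keys indexed by $\Lambda(\theta)$. ∎

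Now let $\hat y^0$ be the $y$ block of the proximal point of $\theta$ for $f_2^0$. Call $j$ *aligned at $\theta$* if $|\langle v_j,\hat y_j^0\rangle|>\frac12\|\hat y_j^0\|$.

**Lemma A.8.** If the indices aligned at $\theta$ are covered by at most $K$ sets of the form $\Lambda(\theta')$, then $F_2=F_2^0$ near $\theta$.

*Proof.* Each covering set meets at most one cell of a family in $\mathcal T$. So at least $M$ cells of the family contain no aligned index. Such a cell $Q$ contributes at most
$$\tfrac12\|\hat y_Q^0\|\le\max\{\|\hat y_Q^0\|,\tau\}-\tau/2$$
to the sum defining $S$. Hence $\nu S(\hat y^0)\le\nu P(\hat y^0)-\tau^2/10$. The secret term of $f_2$ is thus strictly below $f_2^0$ at the proximal point, and Lemma A.2 applies. ∎

**Lemma A.9.** There is an event of probability at least $1-\delta$, depending only on the training batches, on which $F_1=F_1^0$ and $F_2=F_2^0$ near every training iterate.

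*Proof.* Let $n_t\sim\mathrm{Bin}(b,\alpha)$ count the deleted samples in batch $t$, and put $X_t=2g-n_t/(4b)$. Then
$$\mathbb E e^{4bX_t}=e^{b\alpha/2}(1-\alpha+\alpha/e)^b\le1.$$
The sum of the $X_t$ over a fixed interval exceeds $gM/8$ with probability at most $e^{-\alpha bM/32}\le\delta/T^2$. Consider the event that this happens for no interval.

While $y=0$ and $p\le gM/8$, Lemma A.4 applies with $\chi=0$. By (5), $y$ stays zero. Moreover, $p(t+1)\le\max\{p(t),0\}+X_t$, so $p(t+1)$ is at most the sum over some interval. By induction, $y=0$ and $p\le gM/8$ throughout training.

Lemma A.4 now gives the assertion for $F_1$. Since $f_2^0$ is even in $y$, we have $\hat y^0=0$. No index is aligned, and Lemma A.8 gives the assertion for $F_2$. ∎

### A.6 Proof of Theorem 4.3

Fix a $K$-query algorithm that is certified at noise $\sigma$ for every value of the secrets. Define a simulated run with the same randomness and two changes:

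- The training history is generated with $F_1^0+F_2^0$ in place of $F_1+F_2$.
- The $K$ queries are answered with $F_1+F_2^0$ in place of $F_1+F_2$.

The simulated run does not depend on $s$.

After each simulated query $\theta$, reveal the keys indexed by $\Lambda(\theta)$. By Lemma A.7, these determine the answer. Conditionally on the past, the unrevealed keys are thus independent and uniform. A uniform unit vector in $\mathbb R^D$ has inner product above $1/2$ with a fixed unit vector with probability at most $e^{-D/8}$. So the probability that some unrevealed index is aligned at the next query is at most $2|\Lambda|e^{-D/8}\le\delta/T$.

By Lemmas A.8 and A.9, the real and simulated runs therefore coincide except with probability $2\delta$.

Let $\bar\Phi$ be the standard Gaussian tail, and put $\zeta=\frac12\sqrt{\log(1/\delta)}$. Consider the event that the output has $x>\Delta+\zeta\sigma$, and let $\phi$ be its probability in the simulated run. By Lemmas A.5 and A.6, its probability under retraining is at least $\bar\Phi(\zeta)-\delta$ if $s=1$. It is at most $\bar\Phi(\zeta+2\Delta/\sigma)+\delta$ if $s=-1$. Averaging the certificate over the keys gives
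$$\bar\Phi(\zeta)-\delta\le e^\varepsilon(\phi+2\delta)+\delta,\qquad \phi-2\delta\le e^\varepsilon\big(\bar\Phi(\zeta+2\Delta/\sigma)+\delta\big)+\delta.$$
Since $\bar\Phi(\zeta+t)\le e^{-\zeta t}\bar\Phi(\zeta)$ for $t\ge0$, these inequalities imply
$$\bar\Phi(\zeta)\le e^{2\varepsilon-2\zeta\Delta/\sigma}\,\bar\Phi(\zeta)+23\delta.$$

As $\delta\to0$, we have $\bar\Phi(\zeta)=\delta^{1/8+o(1)}$. The condition $\delta\le\varepsilon^2/C$ therefore ensures $\bar\Phi(\zeta)\ge46\sqrt\delta\ge46\delta/\varepsilon$. It follows that
$$e^{-\varepsilon}\le1-\varepsilon/2\le e^{2\varepsilon-2\zeta\Delta/\sigma},\qquad\text{so}\qquad \sigma\ge\frac{\Delta\sqrt{\log(1/\delta)}}{3\varepsilon}.$$
Finally,
$$\beta HM=\Omega\big(\min\{\beta\alpha^2W^2,\ \beta^4W/(br^3)\}\big).$$
Substituting this into $\Delta$ and undoing the normalization proves the theorem. ∎

### A.7 Upper bounds

**Proof of Proposition 4.4.** We use the coupling of Mu and Klabjan (2025). For its first $T-K$ steps, retraining uses the training batches, with each deleted sample replaced by a fresh sample from $\mathcal D'$. For its last $K$ steps, it uses the unlearning batches.

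A projected gradient step is $\gamma$-Lipschitz, and each replacement changes a step by at most $2/b$. With $n_t$ as in Lemma A.9, the final distance is at most
$$\frac{2\gamma^K}b\sum_{t<T-K}\gamma^{T-K-1-t}n_t.$$
The sum consists of independent variables in $[0,1]$, one per draw, and has mean $\alpha bW$. It exceeds twice its mean with probability at most $e^{-\alpha bW/3}\le\delta/2$. Apply Lemma A.1 with distance $2\Sigma$. ∎

**Proof of Corollary 4.5.** In part 1, $W=T-K$ and $bW^2\ge(n/m)^2/b\ge T$. In part 2, $\kappa/2\le W\le\kappa$. In both parts, the hypotheses force $n/m\ge Cr^4$, so $n-m\ge2r$ and Assumption 4.2 holds. Since $bW\le(n/m)^2/r^3$, the first term attains the minimum in Theorem 4.3. Proposition 4.4 matches it. ∎

**Proof of Proposition 4.6, part 1.** Here $W=T-K\le T/2$. Starting from $\theta_0$, take $W$ steps of size 2 on $\mathcal D'$, followed by $T-2W$ steps of size 1. This uses $K$ steps.

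Let $Y_0,\dots,Y_W$ be the iterates of the first phase. Let $\theta_t'$ be an independent retraining run, and put $V_i=\|\theta_{2i}'-Y_i\|^2$. Write $f$ for the mean retained loss. For every $\theta^\circ\in\mathcal C$, a projected stochastic step of size $\eta'$ from $\theta$ to $\theta^+$ satisfies
$$\|\theta^+-\theta^\circ\|^2\le\|\theta-\theta^\circ\|^2+2\eta'\big(f(\theta^\circ)-f(\theta)\big)+2\eta'\langle\xi,\theta-\theta^\circ\rangle+\eta'^2,$$
where $\xi$ has conditional mean zero and $\|\xi\|\le2$.

Apply this successively with $(\theta,\theta^\circ)=(\theta_{2i}',Y_i)$, $(Y_i,\theta_{2i+1}')$ and $(\theta_{2i+1}',Y_{i+1})$. The function terms sum to
$$2\big(f(Y_{i+1})-f(Y_i)\big)+2\big(f(\theta_{2i+1}')-f(\theta_{2i}')\big)\le6.$$
The squared step sizes sum to 6. Replacing $\theta-\theta^\circ$ by $\pm(\theta_{2i}'-Y_i)$ in the noise terms costs at most $8+12$. Thus
$$V_{i+1}\le V_i+2\sqrt{V_i}\,\zeta_i+32,$$
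where $\zeta_i$ has conditional mean zero and $|\zeta_i|\le8$.

By Hoeffding's lemma, $\mathbb Ee^{\omega V_{i+1}}\le e^{32\omega}\,\mathbb Ee^{(\omega+128\omega^2)V_i}$ for $\omega>0$. The choice $\omega_i=1/(128(W+i))$ satisfies $\omega_{i+1}+128\omega_{i+1}^2\le\omega_i$. Iterating gives $\mathbb Ee^{V_W/(256W)}\le e^{1/4}$. Hence $V_W=O(W\log(1/\delta))$ except with probability $\delta/2$. Sharing the remaining batches does not increase the distance, and Lemma A.1 applies. ∎

**Proof of Proposition 4.6, part 2.** Divide training into consecutive blocks of $J_0$ steps. Each block independently avoids $Z$ with probability at least $1-\alpha bJ_0\ge1/2$. So some block avoids $Z$, except with probability $\delta/2$. Rewind to the end of the first such block, or to $\theta_0$ if there is none, and take $K$ steps on $\mathcal D'$.

The batches of that block are independent uniform batches from $\mathcal D'$. Couple them, together with the $K$ new batches, to the last $J_0+K$ batches of retraining. Strong convexity and the gradient bound give $\operatorname{diam}\mathcal C\le2/\mu$. The final distance is therefore at most $2\gamma^{J_0+K}/\mu$, and Lemma A.1 applies. ∎

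## B. Potential Future Directions

For $\eta L\ll1$ and $bW\le(\eta L)^3(n/m)^2/r^3$, our upper and lower bounds differ by a factor $\sqrt{\eta L}$. The construction also uses a large dimension, and we do not determine the optimal noise in low dimension. Nonconvex losses inherit our lower bound, but we do not address the exponential factor in their R2D guarantee.
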